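# The Query Complexity of Subquantile Minimization for Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathnashyam and Gittens propose to learn under Huber $\epsilon$-contamination by minimizing a subquantile of the loss over a ball $\mathcal K$ of a reproducing kernel Hilbert space. We ask how much this objective reveals about the target when it is examined inside $\mathcal K$. We construct outliers that make the entire law of the residual exactly independent of the target's direction, at every candidate nearly orthogonal to the target. From this we determine, up to constants, the best excess risk attainable with $N$ queries in Gaussian-design kernel regression with a regularly decaying spectrum. In dimension $d$, reaching an accurate point takes $\exp(\Theta(\epsilon^2d))$ queries up to a polynomial factor, even with exact derivatives of all orders. The obstruction is the ball itself. If the same function may be evaluated outside $\mathcal K$, polynomially many values give the minimax excess risk $O(\epsilon^2\sigma^2)$.

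## 1 Introduction

Many robust regression methods give each candidate $f$ a score computed from its residuals and pass that score to a general optimizer. Least trimmed squares and least median of squares [Rou84] have this form, as does Subquantile Minimization [RG]. The analysis in [RG] smooths the score with a softplus and restricts it to a ball $\mathcal K$. It then argues that stationary points of the Moreau envelope are accurate, and that projected gradient descent reaches one. We keep its distributional setting.

**Definition 1 (Huber Contamination with Gaussian Design).** A feature vector $\phi\in\mathcal H$ and a label $y$ are drawn from $\hat{\mathcal P}=(1-\epsilon)\mathcal P+\epsilon\mathcal Q$, where $0<\epsilon<1/2$. Under $\mathcal P$ we have $\phi\sim\mathcal N(0,\Sigma)$, and $y-\langle f^*,\phi\rangle\sim\mathcal N(0,\sigma^2)$ is independent of $\phi$. The law $\mathcal Q$ is arbitrary and may depend on $f^*$. The learner knows $\epsilon$, $\sigma\ge0$ and the trace-class operator $\Sigma$.

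Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$ and $e_1,e_2,\dots$ its eigenvectors. In dimension $d$ we set $\lambda_{d+1}=0$. With $\|f\|_\Sigma^2=\langle f,\Sigma f\rangle$, the excess risk of $f$ is $\|f-f^*\|_\Sigma^2$.

Our question comes before any choice of optimizer, smoothing or stationarity. *How well can $f^*$ be learned by examining the subquantile objective at $N$ points of $\mathcal K$, and does the restriction to $\mathcal K$ matter?*

**Theorem 2 (Informal).** *Let $\mathcal K$ be the unit ball, let $\|f^*\|\le1/2$, and let $\epsilon$ be small.*

*Kernelized Regression: if $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and $N\gtrsim\epsilon^{-4}$, the best excess risk from $N$ queries in $\mathcal K$ has order*

$$\epsilon+\Big(\frac{\epsilon^2}{\log N}\Big)^{\frac{\alpha}{2\alpha+1}}\quad\text{if }\sigma=1,\qquad\qquad\Big(\frac{\epsilon^2}{\log N}\Big)^{\alpha}\quad\text{if }\sigma=0.\tag{1}$$

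*Linear Regression: if $\Sigma=I_d$ and $\sigma=0$, polynomially many queries in $\mathcal K$ give small error if and only if $\epsilon=O(\sqrt{\log d/d})$.*

*Unconstrained Queries: in the first case of (1), $\mathrm{poly}(1/\epsilon)$ function values give excess risk $O(\epsilon^2)$ once queries may leave $\mathcal K$.*

### 1.1 Related Work

**Iterative thresholding [BJK15, ADKS22, RG24].** The first two works analyze trimming under label corruption. The third allows corrupted features, with a linear regression bound that grows with their norm. Pensia, Jog and Loh [PJL20] filter the features before trimming. Our lower bound shows that a better optimizer on $\mathcal K$ cannot replace such an assumption or preprocessing step.

**Hardness of trimmed regression [MNP+14, PSZ22].** These lower bounds are conditional and concern worst-case data. The second paper also gives counterexamples to particular heuristics. Our bound is unconditional within its query model and has Gaussian inliers. Yohai and Zamar [YZ93] bound the bias of a class of residual-based estimators, but do not consider the cost of finding them.

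**Approximately convex optimization [SV15, RL16].** These are the closest query lower bounds, and we borrow their strategy of hiding a direction on a random slab. Their adversary adds an arbitrary small function to one objective. Ours can only add a nonnegative measure to the data, and this one measure must defeat every residual-based objective at once.

**Statistical query bounds [DKS19, ABCS26, DGK+26].** These allow more general queries, but need inexact answers. They cannot rule out constant accuracy at polynomial precision in the isotropic model, where even error $O(\epsilon\sigma)$ is attainable in polynomial time [DKPP23]. Our answers are exact.

**The Cramér–Wold problem [Gil55, CFR07].** It is classical that distinct heavy-tailed laws can share their projections on a cone of directions. The examples perturb a characteristic function away from the cone. We use this device to absorb a prescribed Gaussian component of mass $1-\epsilon$, on a cone of width $\Omega(\epsilon)$.

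### 1.2 Contributions

1. We construct a Huber contamination that hides the target exactly from all residual-based criteria on a slab (Theorem 6).
2. We prove matching upper and lower bounds for $N$ queries in $\mathcal K$ (Theorem 9), and find the cost of Moreau stationarity (Corollary 10).
3. We show that unconstrained values of the same function give the minimax rate with polynomially many queries (Theorem 11).

## 2 Subquantile Minimization with Queries

Write $r_f=y-\langle f,\phi\rangle$, $p=1-\epsilon$ and $\mathcal K=\{f:\|f\|\le R\}$. The population form of the problem in [RG] is

$$\min_{f\in\mathcal K}\Phi(f),\qquad\Phi(f)=\max_{t\in\mathbb R}g(t,f),\qquad g(t,f)=t-\frac1p\,\mathbb E_{\hat{\mathcal P}}(t-r_f^2)^+.\tag{2}$$

**Definition 3 (Queries).** A *value query* at $f$ returns $g(t,f)$ for a chosen $t$. A *residual query* at $f$ returns the germ at $f$ of the map $f'\mapsto\mathrm{Law}_{\hat{\mathcal P}}(r_{f'})$. Thus two instances give the same answer whenever their residual laws agree near $f$. Define

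$$\mathcal E_N=\inf_{\hat f}\ \sup_{\|f^*\|\le R/2,\ \mathcal Q}\ \mathbb E\|\hat f-f^*\|_\Sigma^2,$$

where the infimum is over adaptive randomized algorithms making at most $N$ residual queries, all in $\mathcal K$.

One residual query determines $g$, $\Phi$ and all their existing derivatives at $f$, for every trimming level and softplus parameter. It does the same for every other criterion computed from the residual law. In particular, each step of the population iteration in [RG], started independently of the data, is one query.

Our upper bounds use only value queries. For $t>0$, a value query gives

$$\bar g(t,f)\triangleq\frac{p\,(t-g(t,f))}{t}=\mathbb E_{\hat{\mathcal P}}(1-r_f^2/t)^+\in[0,1].\tag{3}$$

Let $\psi(u)=\mathbb E(1-uZ^2)^+$ for $Z\sim\mathcal N(0,1)$. We estimate the clean risk $\mathcal R(f)=\sigma^2+\|f-f^*\|_\Sigma^2$ by

$$\hat{\mathcal R}_t(f)=t\,\psi^{-1}\big(\max\{\bar g(t,f),\psi(1)\}\big).$$

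> **Input:** rank $k$, block size $m$, number of rounds $T$. Put $\vartheta=\epsilon\sqrt{\lceil k/m\rceil}$.
>
> 1. Split $e_1,\dots,e_k$ into $\lceil k/m\rceil$ blocks of size at most $m$. In the span of each block, take a $\frac12$-net of the unit sphere with at most $5^m$ points. Let $\mathcal U$ be the union of these nets.
> 2. Set $f=0$ and $D=R\sqrt{\lambda_1}$.
> 3. Repeat at most $T$ times, while $D^2\ge500(\vartheta\sigma^2+R^2\lambda_{k+1})$:
>    - Set $t=\sigma^2+4D^2$ and $\Lambda=\sum_{j\le k}\min\{R/2,\,D/\sqrt{\lambda_j}\}\,e_j\otimes e_j$.
>    - For $u\in\mathcal U$, compute $a_u=\frac14[\hat{\mathcal R}_t(f+\Lambda u)-\hat{\mathcal R}_t(f-\Lambda u)]$.
>    - Find $f^+\in\mathrm{span}(e_1,\dots,e_k)$ with $\|f^+\|\le R/2$ and $|\langle\Lambda u,\Sigma(f-f^+)\rangle-a_u|\le3\epsilon t$ for all $u\in\mathcal U$.
>    - Set $f\leftarrow f^+$ and $D\leftarrow D/2$.
> 4. **Return** $f$.

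*Figure 1: Learning from value queries in $\mathcal K$. Block nets are a known way to approximate a ball by a polytope [Koc94].*

## 3 Theory

We first record that contamination changes the objective only mildly. Throughout, $\epsilon_0=1/4000$. We have not optimized constants.

**Lemma 4.** *(a) If $t>0$ and $\mathcal R(f)\le t$, then $|\hat{\mathcal R}_t(f)-\mathcal R(f)|\le6\epsilon t$. (b) If $\epsilon\le\epsilon_0$, then $\frac12\mathcal R(f)\le\Phi(f)\le\mathcal R(f)$ for all $f$.*

See Appendix A.1 for the proof. When $\sigma=0$, every global minimizer of $\Phi$ therefore has zero excess risk. The difficulty is to find one.

### 3.1 Hiding the Target

The construction takes place in the plane.

**Lemma 5.** *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. For $0<\epsilon<\frac12$ and $\delta=c_0\epsilon$, there is a random pair $(Y,U)$ such that, for all $|b|\le1$ and $\omega\in\mathbb R$,*

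$$(1-\epsilon)e^{-(1-2\delta b)\omega^2/2}+\epsilon\,\mathbb Ee^{i\omega(Y-bU)}=(1-\epsilon)e^{-\omega^2/2}+\epsilon e^{-|\omega|}.\tag{4}$$

**Theorem 6 (Exact Hiding on a Slab).** *Suppose $s^2=\sigma^2+\|f^*\|_\Sigma^2>0$. There is a contamination $\mathcal Q$ such that every $f$ with $|\langle f,\Sigma f^*\rangle|\le c_0\epsilon s^2$ satisfies*

$$\mathrm{Law}_{\hat{\mathcal P}}(r_f)=\big[(1-\epsilon)\mathcal N(0,s^2)+\epsilon\,\mathrm{Cauchy}(0,s)\big]*\mathcal N(0,\|f\|_\Sigma^2).\tag{5}$$

Both are proved in Appendix A.2. The law (5) is what one would see if the labels were independent of the features, and it arises even when the clean labels are noiseless.

### 3.2 Kernelized Regression

**Lemma 7 (Lower Bound).** *Suppose $\Sigma$ has $k$ eigenvalues in $[\underline\lambda,\bar\lambda]\subset(0,\infty)$. Let $B>0$ and $N\ge8$ satisfy*

$$2RB\bar\lambda\le c_0\epsilon\,(\sigma^2+B^2\underline\lambda)\max\{1,\sqrt{k/\log N}\}.\tag{6}$$

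*Then for every algorithm making $N$ residual queries in $\mathcal K$, some instance with $\|f^*\|\le B$ has $\|\hat f-f^*\|_\Sigma^2\ge B^2\underline\lambda$ with probability at least $1/4$.*

**Lemma 8 (Upper Bound).** *Suppose $\|f^*\|\le R/2$, $\lambda_k>0$ and $\vartheta\le c_1\triangleq1/2000$. Figure 1 makes at most $2T\lceil k/m\rceil5^m$ value queries, all in $\mathcal K$. Its output satisfies*

$$\|\hat f-f^*\|_\Sigma^2\le4^{-T}R^2\lambda_1+500(\vartheta\sigma^2+R^2\lambda_{k+1}).$$

These bounds meet whenever the spectrum decays regularly.

**Theorem 9 (The Rate for $N$ Queries).** *Suppose $\lambda_{2k}\ge\kappa\lambda_k>0$ for all $k$. Let $\epsilon\le\epsilon_0$ and $N\ge C_\kappa\epsilon^{-4}$, and put $\theta_k=\epsilon\max\{1,\sqrt{k/\log N}\}$. For all $R>0$ and $\sigma\ge0$,*

$$\mathcal E_N\asymp\min\Big\{R^2\lambda_1,\ \min_{k:\,\theta_k\le1}\big(\theta_k\sigma^2+R^2\lambda_k\big)\Big\}.\tag{7}$$

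*The constants depend only on $\kappa$. A deterministic algorithm using only value queries attains this rate.*

Appendices B.1–B.3 contain the proofs. Substituting $\lambda_k\asymp k^{-\alpha}$ gives (1). In this range of $N$, derivatives and changes of trimming level improve the worst-case risk by at most a constant factor.

The rate does not tend to zero with $N$ when $\sigma>0$. If $f^*=\pm\frac R2e_j$ and $R^2\lambda_j\le c_0\epsilon\sigma^2$, the slab contains $\mathcal K$. The two signs then give the same objective on the whole ball.

### 3.3 Stationary Points of the Moreau Envelope

Let $\mathrm{prox}_\rho(f)$ be any minimizer of $\Phi(h)+\frac1{2\rho}\|h-f\|^2$ over $h\in\mathcal K$. The stationary points of [RG, Definition 9] are the fixed points of this map.

**Corollary 10 (Linear Regression).** *Let $\Sigma=I_d$, $\sigma=0$, $\|f^*\|\le R/2$ and $\epsilon\le\epsilon_0$. The following hold for absolute constants $c,C>0$.*

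*(a) If $8\le N\le e^{c\epsilon^2d}$, every algorithm making $N$ residual queries in $\mathcal K$ has $\|\hat f-f^*\|\ge R/2$ with probability at least $1/4$ on some instance.*

*(b) With $10\,Td\,e^{C\epsilon^2d}$ value queries in $\mathcal K$, one can guarantee $\|\hat f-f^*\|\le2^{-T}R$.*

*(c) For all $\rho\ge4$ and all $f$, we have $\frac12\|f-f^*\|\le\|f-\mathrm{prox}_\rho(f)\|\le\|f-f^*\|$.*

The proof is in Appendix B.4. For $\rho\ge4$, approximate stationarity is thus equivalent to accuracy and has the same exponential cost. More generally, (a) excludes any notion of stationarity that both implies accuracy and is quickly reachable for every $\mathcal Q$.

The convergence argument in [RG] relies on a curvature bound independent of the softplus parameter. However, the negative term of the Hessian in their equation (113) should be multiplied by that parameter. Their equation (114) bounds the Hessian only from above, which does not give weak convexity.

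### 3.4 Queries Outside the Ball

**Theorem 11 (Unconstrained Values Suffice).** *Let $\epsilon\le\epsilon_0$, $\|f^*\|\le R$, $\lambda_k>0$, $T\ge1$ and $0<\gamma<\frac12$. There is a randomized algorithm that makes $\mathrm{poly}(k,T,1/\epsilon,\log(1/\gamma))$ value queries in $\mathcal H$ and, with probability at least $1-\gamma$, returns $\hat f$ with*

$$\|\hat f-f^*\|_\Sigma^2\le C\big(\epsilon^2\sigma^2+R^2\lambda_{k+1}+4^{-T}R^2\lambda_1\big).\tag{8}$$

We prove this in Appendix C. The term $\epsilon^2\sigma^2$ is the minimax rate with full access to the data, first attained in polynomial time in [DKPP23]. What is new is that values of $g$ suffice. Distant queries let us simulate spectral filtering [DKK+16] with Gaussian weights, similar to the outlier damping of [LRV16], without seeing a sample.

## 4 Discussion

**Theory.** Projection onto $\mathcal K$ is usually treated as harmless, since $f^*\in\mathcal K$. Here it determines what can be learned. For $\lambda_j\asymp j^{-\alpha}$ and $R=\sigma=1$, polynomially many queries in $\mathcal K$ give excess risk $\epsilon^{2\alpha/(2\alpha+1)}$ up to logarithms, and unlimited queries give order $\epsilon$. Polynomially many unconstrained queries give order $\epsilon^2$.

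**General Assumptions.** We treat regression and the population objective. The lower bounds also apply to any algorithm that assumes only that its answers are close to the population answers. They do not apply to methods that inspect individual samples, including through a data-dependent initialization. Our outliers are heavy-tailed, but their feature law is absolutely continuous with respect to the clean one.

**Future Work.** Let $\Sigma=I_d$ and $\sigma\le\|f^*\|=1$, with $\epsilon$ fixed. Lemma 7 rules out polynomially many queries when $R=o(\sqrt{d/\log d})$. The queries of Theorem 11 have polynomial norm with high probability (Appendix C.1). We have not determined the critical radius between the two.

## References

[ABCS26] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

[ADKS22] P. Awasthi, A. Das, W. Kong, R. Sen. Trimmed maximum likelihood estimation for robust generalized linear model. *NeurIPS*, 2022.

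[BJK15] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

[CFR07] J. A. Cuesta-Albertos, R. Fraiman, T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20, 2007.

[DGK+26] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[DKK+16] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[DKPP23] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547, 2023.

[DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.

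[Gil55] W. M. Gilbert. Projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* 6, 1955.

[Koc94] M. Kochol. Constructive approximation of a ball by polytopes. *Math. Slovaca* 44, 1994.

[LRV16] K. A. Lai, A. B. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[MNP+14] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, A. Y. Wu. On the least trimmed squares estimator. *Algorithmica* 69, 2014.

[PJL20] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

[PSZ22] E. Price, S. Silwal, S. Zhou. Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354, 2022.

[RG] A. Rathnashyam, A. Gittens. Subquantile minimization for kernel learning in the Huber ϵ-contamination model. Preliminary manuscript.

[RG24] A. Rathnashyam, A. Gittens. Iterative thresholding for non-linear learning in the strong ε-contamination model. arXiv:2409.03703, 2024.

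[RL16] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[Rou84] P. J. Rousseeuw. Least median of squares regression. *JASA* 79, 1984.

[SV15] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

## A Proofs for Structural Results

### A.1 Proof of Lemma 4

**Proof.** (a) Under $\mathcal P$ we have $r_f\sim\mathcal N(0,\mathcal R(f))$. Hence (3) gives $|\bar g(t,f)-\psi(\mathcal R(f)/t)|\le\epsilon$. Clipping at $\psi(1)$ does not increase this error. On $[0,1]$,

$$-\psi'(u)=\mathbb E[Z^2;\,uZ^2<1]\ge\mathbb E[Z^2;\,|Z|<1]>1/6.$$

So $\psi^{-1}$ is $6$-Lipschitz on $[\psi(1),1]$, which proves (a).

(b) Since $p=1-\epsilon$,

$$g(t,f)=\mathbb E_{\mathcal P}\min\{t,r_f^2\}-\tfrac{\epsilon}{1-\epsilon}\,\mathbb E_{\mathcal Q}(t-r_f^2)^+\le\mathcal R(f).$$

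If $\mathcal R(f)=0$, the lower bound follows from $g(0,f)=0$. Otherwise take $t=3\mathcal R(f)$. Using $\min\{t,u\}\ge u-u^2/(4t)$ and $\mathbb E_{\mathcal P}r_f^4=3\mathcal R(f)^2$, we get $g(t,f)\ge(\frac34-6\epsilon)\mathcal R(f)\ge\frac12\mathcal R(f)$. ■

### A.2 Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** Write $\hat q(\omega,\zeta)=\iint e^{i(\omega y-\zeta u)}q(y,u)\,dy\,du$. We start from a density whose projections do not depend on $b$, and subtract a small correction.

Let $X_1,X_2$ be independent standard Cauchy variables, and let $q_0$ be the density of $\frac12(X_1+X_2,\,X_1-X_2)$. Then

$$\hat q_0(\omega,\zeta)=e^{-(|\omega-\zeta|+|\omega+\zeta|)/2}=e^{-\max\{|\omega|,|\zeta|\}}.$$

By the AM–GM inequality,

$$q_0(y,u)=\frac{2}{\pi^2(1+(y+u)^2)(1+(y-u)^2)}\ge\frac{2}{\pi^2(1+y^2+u^2)^2}.\tag{9}$$

Fix a smooth real function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta\le1/4$, define

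$$M(\omega,\zeta)=e^{-\omega^2/2}\,(e^{\delta\omega\zeta}-1)\,\chi(\zeta^2-\omega^2).$$

On the support of $M$ we have $\zeta^2\le\omega^2+1$. Hence $|\omega\zeta|\le\omega^2+\frac12$ there, and

$$-\omega^2/2+\delta|\omega\zeta|\le\tfrac14-(\omega^2+\zeta^2)/8.$$

The function $e^{\delta\omega\zeta}-1$ and each of its partial derivatives are bounded by $\delta e^{\delta|\omega\zeta|}$ times a polynomial independent of $\delta$. By the product rule, $M$ is a Schwartz function, and

$$\|(1-\partial_\omega^2-\partial_\zeta^2)^2M\|_{L^1}\le C\delta\tag{10}$$

for an absolute constant $C$.

Let $q_1$ be the function with $\hat q_1=M$. It is real because $M$ is real and $M(-\omega,-\zeta)=M(\omega,\zeta)$. Its integral is $M(0,0)=0$. Fourier inversion and (10) give $(1+y^2+u^2)^2|q_1(y,u)|\le C\delta$. By (9), $|q_1|\le C_0\delta\,q_0$ for an absolute constant $C_0$.

Take $c_0=\min\{\frac12,1/C_0\}$ and $\delta=c_0\epsilon$. Then $q=q_0-\frac{1-\epsilon}{\epsilon}q_1$ is a probability density. For $|b|\le1$, the cutoff equals $1$ at $\zeta=b\omega$, so

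$$\epsilon\,\hat q(\omega,b\omega)=\epsilon e^{-|\omega|}-(1-\epsilon)e^{-\omega^2/2}(e^{\delta b\omega^2}-1).$$

This is (4) for $(Y,U)\sim q$. ■

**Proof of Theorem 6.** Take $(Y,U)$ from Lemma 5 and an independent $G\sim\mathcal N(0,\Sigma)$. Let $\mathcal Q$ be the law of

$$\phi=G+\frac{U}{\delta s}\,\Sigma f^*,\qquad y=sY.$$

The shift lies in the Cameron–Martin space of $G$, which gives the absolute continuity noted in Section 4.

For $f$ in the slab, put $b=\langle f,\Sigma f^*\rangle/(\delta s^2)\in[-1,1]$. Under $\mathcal Q$ we have $r_f=s(Y-bU)-\langle f,G\rangle$. Under $\mathcal P$, the residual is a centered Gaussian with variance $s^2(1-2\delta b)+\|f\|_\Sigma^2$. Applying (4) at frequency $s\omega$ gives

$$\mathbb E_{\hat{\mathcal P}}e^{i\omega r_f}=e^{-\omega^2\|f\|_\Sigma^2/2}\big[(1-\epsilon)e^{-s^2\omega^2/2}+\epsilon e^{-s|\omega|}\big].$$

This is the characteristic function of (5). ■

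## B Proofs for Queries in the Ball

Throughout this appendix, $\ell=\log N$.

### B.1 Proof of Lemma 7

**Proof.** Let $J$ index the $k$ eigenvalues, and put $\eta^2=B^2\underline\lambda$. With independent uniform signs $\xi_j$, set

$$f^*=\frac{\eta}{\sqrt k}\sum_{j\in J}\xi_j\lambda_j^{-1/2}e_j.$$

Then $\|f^*\|\le B$ and $\|f^*\|_\Sigma=\eta$. Use the contamination of Theorem 6. Neither the law (5) nor the slab width $h=c_0\epsilon(\sigma^2+\eta^2)$ depends on the signs.

Fix the algorithm's random seed and answer every query according to (5). This produces queries $f_1,\dots,f_N\in\mathcal K$ and an output $\hat f_0$, none of which depends on the signs. Suppose $|\langle f_i,\Sigma f^*\rangle|<h$ for every $i$. Then (5) holds near each $f_i$, so by induction the true run makes the same queries and returns $\hat f_0$.

For fixed $f\in\mathcal K$, we can write $\langle f,\Sigma f^*\rangle=\sum_{j\in J}\xi_ja_j$, where

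$$\sum_{j\in J}a_j^2\le\eta^2\bar\lambda R^2/k\le(RB\bar\lambda)^2/k.$$

If $k\le\ell$, Cauchy–Schwarz and (6) give $|\langle f,\Sigma f^*\rangle|\le h/2$. If $k>\ell$, Hoeffding's inequality and (6) give

$$\mathbb P\{|\langle f,\Sigma f^*\rangle|\ge h\}\le2\exp\Big(-\frac{kh^2}{2(RB\bar\lambda)^2}\Big)\le2N^{-2}.$$

In both cases the two runs agree with probability at least $1-2/N\ge3/4$.

By symmetry, $\langle\hat f_0,\Sigma f^*\rangle\le0$ with probability at least $1/2$, and then $\|\hat f_0-f^*\|_\Sigma^2\ge\eta^2$. Both events hold with probability at least $1/4$. Averaging over the seed and then fixing the signs gives the required instance. ■

### B.2 Proof of Lemma 8

**Proof.** We show by induction that $\|f\|\le R/2$ and $\|f-f^*\|_\Sigma\le D$. Both hold initially.

For $u\in\mathcal U$ we have $\|\Lambda u\|\le R/2$ and $\|\Lambda u\|_\Sigma\le D$. So the points $f\pm\Lambda u$ lie in $\mathcal K$ and have risk at most $t$. Their risks differ by $4\langle\Lambda u,\Sigma(f-f^*)\rangle$, and Lemma 4(a) gives

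$$|a_u-\langle\Lambda u,\Sigma(f-f^*)\rangle|\le3\epsilon t.$$

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(e_1,\dots,e_k)$. The last display shows that $\Pi f^*$ is feasible, so $f^+$ exists.

Put $\Delta=f^+-f^*$ and $z=\|\Delta\|_\Sigma/D$. Then $\|\Delta\|\le R$, and $|\langle u,\Lambda\Sigma\Delta\rangle|\le6\epsilon t$ for all $u\in\mathcal U$. By the net property, each block of $\Lambda\Sigma\Delta$ has norm at most $12\epsilon t$. Therefore $\|\Lambda\Sigma\Delta\|\le12\vartheta t$.

The definition of $\Lambda$ gives $\|\Lambda^{-1}\Pi\Delta\|\le2\|\Delta\|/R+z\le2+z$. Hence

$$z^2D^2=\langle\Lambda^{-1}\Pi\Delta,\Lambda\Sigma\Delta\rangle+\|(I-\Pi)\Delta\|_\Sigma^2\le12\vartheta t\,(2+z)+R^2\lambda_{k+1}.$$

By the loop condition and $\vartheta\le c_1$, both $12\vartheta t$ and $R^2\lambda_{k+1}$ are at most $D^2/20$. Thus $z^2\le(3+z)/20$, which forces $z<1/2$ and closes the induction.

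The error bound now follows from the stopping rule. Each round makes $2|\mathcal U|$ queries. ■

### B.3 Proof of Theorem 9

**Proof.** Put $b_k=R^2\lambda_k$ and $K=\lfloor\ell/\epsilon^2\rfloor$, so that $\theta_k\le1$ exactly when $k\le K$. Implied constants depend on $\kappa$. By the hypothesis on the spectrum, $b_j\asymp b_k$ whenever $j\asymp k$.

*Lower bound.* Call $k$ *hidden* if

$$b_k\le c_0\theta_k(\sigma^2+\kappa b_k/4).$$

This is (6) for the eigenvalues $\lambda_k,\dots,\lambda_{2k-1}\in[\kappa\lambda_k,\lambda_k]$ and $B=R/2$. So Lemma 7 gives $\mathcal E_N\ge\kappa b_k/16$ for every hidden $k$.

Since $\theta_k\to\infty$, there is a least hidden index $k_*$. If $k_*=1$, we are done. Otherwise $k=k_*-1$ is not hidden, so

$$\theta_k\sigma^2<b_k/c_0\qquad\text{and}\qquad\theta_k<4/(c_0\kappa).$$

The second inequality gives $k\lesssim K$. Hence $j=\min\{k,K\}$ satisfies $j\asymp k\asymp k_*$, and

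$$\theta_j\sigma^2+b_j\le b_k/c_0+b_j\lesssim b_{k_*}\lesssim\mathcal E_N.$$

*Upper bound.* The output $0$ has excess risk at most $b_1$. Now fix $k\le K$. Run Figure 1 with rank $k'=\lceil c_1^2k/28\rceil$ and block size $m=\lfloor\ell/7\rfloor$. For large $C_\kappa$ we have $m\ge\ell/14$, so

$$\vartheta^2=\epsilon^2\lceil k'/m\rceil\le2\epsilon^2+\frac{c_1^2\epsilon^2k}{2\ell}\le\min\{c_1^2,\,3\theta_k^2\}.$$

We also have $\lambda_k\ge\kappa^{\lceil\log_2k\rceil}\lambda_1$ and $k\le\ell\sqrt N\le N$. Some $T\lesssim\ell$ therefore satisfies $4^{-T}\lambda_1\le\lambda_k$. Since $b_{k'+1}\asymp b_k$, Lemma 8 gives excess risk $O(\theta_k\sigma^2+b_k)$.

Finally, $5^m\le N^{1/4}$ and $\lceil k'/m\rceil\le\epsilon^{-2}\le N^{1/2}$. The algorithm makes at most $2TN^{3/4}$ queries, which is at most $N$ for large $C_\kappa$. ■

### B.4 Proof of Corollary 10

**Proof.** (a) Apply Lemma 7 with $k=d$, $\underline\lambda=\bar\lambda=1$ and $B=R/2$. Condition (6) holds whenever $\ell\le c_0^2\epsilon^2d/16$.

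(b) Apply Lemma 8 with $k=d$ and $m=\lceil2\epsilon^2d/c_1^2\rceil$. Then $\vartheta^2\le\epsilon^2+c_1^2/2\le c_1^2$ and $5^m\le5e^{C\epsilon^2d}$.

(c) The function $\Phi$ is lower semicontinuous and $\mathcal K$ is compact, so $f^+=\mathrm{prox}_\rho(f)$ exists. Comparing $f^+$ with $f^*$ and using Lemma 4(b), we get

$$\tfrac12\|f^+-f^*\|^2+\tfrac1{2\rho}\|f^+-f\|^2\le\tfrac1{2\rho}\|f-f^*\|^2.$$

This gives the upper bound. It also gives $\|f^+-f^*\|\le\frac12\|f-f^*\|$, and the lower bound follows from the triangle inequality. ■

## C Proofs for Queries Outside the Ball

Let $x=(\lambda_j^{-1/2}\langle e_j,\phi\rangle)_{j\le k}$. For $w\in\mathbb R^k$ put $f_w=\sum_{j\le k}w_j\lambda_j^{-1/2}e_j$, and define $w^*$ by $f_{w^*}=\Pi f^*$.

Under $\mathcal P$ we have $x\sim\mathcal N(0,I_k)$. The variable $y-\langle w^*,x\rangle$ is an independent centered Gaussian with variance at most $\nu^2\triangleq\sigma^2+R^2\lambda_{k+1}$. Moreover,

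$$\|f_w-f^*\|_\Sigma^2\le\|w-w^*\|^2+R^2\lambda_{k+1}.\tag{11}$$

### C.1 Weighted Moments from Values

**Lemma 12.** *Fix $w\in\mathbb R^k$ and $\tau>0$. Put $z_0=(y-\langle w,x\rangle)/\tau$ and $z=(x,z_0)$. For any matrix $M\succeq(\epsilon/k)I$, the quantities*

$$F(M)=\mathbb E_{\hat{\mathcal P}}\,e^{-z^\top Mz/2}\qquad\text{and}\qquad\mathbb E_{\hat{\mathcal P}}\big[zz^\top e^{-z^\top Mz/2}\big]$$

*can be estimated to accuracy $\iota$, the second in operator norm, with probability $1-\gamma$. This takes $\mathrm{poly}(k,1/\epsilon,1/\iota,\log(1/\gamma))$ value queries.*

**Proof.** Choose an odd $n\in\{k+6,k+7\}$. Let $\varpi(\omega)\propto\omega^{n-1}e^{-\omega^2/2}$ be a probability density on $\mathbb R$. Its characteristic function $h$ is a real, even Schwartz function.

Let $\theta$ be uniform on $S^{n-1}$ and put $\xi=M^{1/2}(\theta_1,\dots,\theta_{k+1})^\top$. For an independent $\omega\sim\varpi$, the vector $\omega\theta$ is standard Gaussian. Therefore

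$$e^{-z^\top Mz/2}=\mathbb E_\theta\,h(\langle\xi,z\rangle).\tag{12}$$

Set $H(u)=h(\sqrt u)$ and $\Omega(u)=uH''(u)$. Integration by parts and the substitution $u=s^2$ give, respectively,

$$h(s)=\int_0^\infty(1-s^2/u)^+\,\Omega(u)\,du,\qquad\|\Omega\|_{L^1}=\frac12\int_0^\infty|sh''(s)-h'(s)|\,ds.\tag{13}$$

For $i\in\{1,2\}$ and $j\in\{0,3\}$, we have $|s^jh^{(i)}(s)|\le\|(\omega^i\varpi)^{(j)}\|_{L^1}$. Each $(\omega^i\varpi)^{(j)}$ is a combination of the functions $\omega^l\varpi$ with $-2\le l\le5$. The coefficients and the $L^1$ norms of these functions are at most $\mathrm{poly}(n)$. Hence $|h'(s)|+|h''(s)|\le\mathrm{poly}(n)(1+|s|)^{-3}$, and $\|\Omega\|_{L^1}\le\mathrm{poly}(k)$.

Write $\xi=(\xi_x,\xi_0)$. Almost surely $\xi_0\ne0$, and then

$$\langle\xi,z\rangle=\frac{\xi_0}{\tau}\,r_{f_{w'}},\qquad w'=w-\tau\xi_x/\xi_0.$$

Draw $u$ independently with density $|\Omega|/\|\Omega\|_{L^1}$. By (3), (12) and (13),

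$$\|\Omega\|_{L^1}\,\mathrm{sign}(\Omega(u))\;\bar g\big(u\tau^2/\xi_0^2,\,f_{w'}\big)$$

is an unbiased estimate of $F(M)$. It costs one query and is bounded by $\mathrm{poly}(k)$. Averaging and Hoeffding's inequality prove the first claim.

For the second claim, let $v$ be a unit vector and $0<b\le1$. We have $0\le a-\frac2b(1-e^{-ba/2})\le ba^2/4$ for $a\ge0$, and $\|z\|^4e^{-\epsilon\|z\|^2/(2k)}\le3k^2/\epsilon^2$. These give

$$\Big|\mathbb E_{\hat{\mathcal P}}\big[\langle v,z\rangle^2e^{-z^\top Mz/2}\big]-\frac2b\big(F(M)-F(M+b\,vv^\top)\big)\Big|\le\frac{bk^2}{\epsilon^2}.$$

Take $b$ inverse polynomially small, apply the first claim, and recover the matrix entries by polarization. ■

Below we use only $M\preceq2I$. Then $\|\xi\|\le2$, and $\xi_0$ has density at most $\sqrt{nk/\epsilon}$. So each query has $\|w'-w\|\le L\tau$ except with probability at most $4\sqrt{nk/\epsilon}/L$. This is the polynomial bound on query norms mentioned in Section 4.

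### C.2 Proof of Theorem 11

**Proof.** We describe one round. It starts from $w$ and $D>0$ with $\|w-w^*\|\le D$. Initially $w=0$ and $D=R\sqrt{\lambda_1}$. Use Lemma 12 with $\tau=\nu+D$. Under $\mathcal P$, the vector $z$ is a centered Gaussian with

$$\mathbb Ez_0^2\le1,\qquad\mathbb E[xz_0]=\beta\triangleq(w^*-w)/\tau,\qquad\|\beta\|\le1.$$

Assume for now that every estimate meets its stated accuracy.

*Step 1: choose weights that control the outliers.* For $A\succeq I/k$, let

$$W_A=e^{-x^\top Ax/2-\epsilon z_0^2/2},\qquad G_A=\mathbb E_{\mathcal Q}[xx^\top W_A].$$

The matrix $S_A=\mathbb E_{\mathcal P}[xx^\top e^{-x^\top Ax/2}]=\det(I+A)^{-1/2}(I+A)^{-1}$ is known, and

$$0\preceq S_A-\mathbb E_{\mathcal P}[xx^\top W_A]\preceq\tfrac\epsilon2\,\mathbb E_{\mathcal P}[xx^\top z_0^2]\preceq\tfrac{3\epsilon}2I.$$

So $\epsilon^{-1}(\mathbb E_{\hat{\mathcal P}}[xx^\top W_A]-(1-\epsilon)S_A)$ is within $3/2$ of $G_A$ in operator norm. Lemma 12 therefore supplies a symmetric $\hat G_A$ with $\|\hat G_A-G_A\|_{\mathrm{op}}\le2$.

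Start from $A=I/k$. While $\hat G_A$ has a unit eigenvector $v$ with eigenvalue above $6$, add $vv^\top/k^2$ to $A$. At each update $v^\top G_Av>4$. By $1-e^{-a}\ge a-a^2/2$, the update lowers $\mathbb E_{\mathcal Q}W_A$ by at least

$$\frac{v^\top G_Av}{2k^2}-\frac{1}{8k^4}\sup_x\|x\|^4e^{-\|x\|^2/(2k)}\ge\frac2{k^2}-\frac{3}{8k^2}>\frac1{k^2}.$$

As $0\le\mathbb E_{\mathcal Q}W_A\le1$, there are fewer than $k^2$ updates. At termination, $\mathrm{Tr}(A)\le2$ and $G_A\preceq8I$.

*Step 2: estimate $\beta$.* Let $V=e^{-x^\top Ax/2-z_0^2/2}\le W_A$. For a law $\mathcal D$, put

$$m_{\mathcal D}=\mathbb E_{\mathcal D}[xz_0V],\qquad a_{\mathcal D}=\mathbb E_{\mathcal D}[(1-z_0^2)V].$$

Since $G_A\preceq8I$ and $z_0^2V\le1$, Cauchy–Schwarz gives $\|m_{\mathcal Q}\|\le3$. Also $|a_{\mathcal Q}|\le1$.

Under $\mathcal P$, Gaussian integration by parts reads $\mathbb E[x\Psi(z)]=\mathbb E\nabla_x\Psi+\beta\,\mathbb E\,\partial_{z_0}\Psi$. Taking $\Psi=z_0V$ gives

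$$(I+A)m_{\mathcal P}=a_{\mathcal P}\,\beta.\tag{14}$$

We next bound $a_{\mathcal P}$ from below. Reweighting $\mathcal P$ by $e^{-x^\top Ax/2}$ keeps $z$ a centered Gaussian and does not increase its covariance. The variance of $z_0$ is then some $c\le1$. Reweighting further by $e^{-z_0^2/2}$ makes it $c/(1+c)\le\frac12$. With Jensen's inequality,

$$a_{\mathcal P}\ge\tfrac12\mathbb E_{\mathcal P}V\ge\tfrac12e^{-(\mathrm{Tr}(A)+1)/2}>\tfrac1{10}.$$

Use Lemma 12 to obtain $\hat m$ and $\hat a$ within $\epsilon$ of $m_{\hat{\mathcal P}}$ and $a_{\hat{\mathcal P}}$. Then $\hat a\ge(1-\epsilon)/10-2\epsilon\ge1/20$. By (14) and $\|I+A\|_{\mathrm{op}}\le3$,

$$\|(I+A)\hat m-\hat a\beta\|\le\epsilon\|(I+A)m_{\mathcal Q}-a_{\mathcal Q}\beta\|+4\epsilon\le14\epsilon.$$

Hence $w^+=w+\tau(I+A)\hat m/\hat a$ satisfies

$$\|w^+-w^*\|\le280\epsilon(\nu+D)\le D/2+280\epsilon\nu.$$

The next round starts from $w^+$, with this bound as its $D$.

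After $T$ rounds, $\|w-w^*\|\le2^{-T}R\sqrt{\lambda_1}+560\epsilon\nu$. Then (11) gives (8) for $\hat f=f_w$.

Finally, cap Step 1 at $k^2$ updates, so that Lemma 12 is called $O(Tk^2)$ times on every run. Give each call failure probability $\gamma/(CTk^2)$. A union bound shows that all estimates meet their stated accuracy with probability at least $1-\gamma$. ■
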